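# Sharp convergence rates for robust jackknife model averaging weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust jackknife model averaging (RJMA) combines $M$ robust regressions with weights chosen by leave-one-out cross-validation. You, Wang and Zou proved that these weights approach the optimal weight vector at the rate $(M/n)^{1/4}$. We show that the exponent $1/4$ cannot be raised. Under their assumptions, read uniformly in $n$, the error is $o_p(n^{-1/4})$. For the absolute loss, given any weight estimator and any rate faster than $n^{-1/4}$, there is one fixed distribution satisfying those assumptions at which the estimator fails to attain that rate. We also find the minimax rate for independent observations and candidates with up to $k$ covariates, under curvature and design conditions and $(k+M^2)k\log n=o(n)$. It is $(Mk/n)^{1/2}$ for Huber's loss. For the absolute loss with $\alpha$-Hölder error distribution functions, $0\le\alpha\le1$, it is $(k/n)^{(1+\alpha)/4}+(Mk/n)^{1/2}$. RJMA attains both rates. For identically distributed observations, they remain optimal up to a logarithmic factor.

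*Key words and phrases:* Absolute loss, cross-validation, minimax lower bound, model averaging, modulus of continuity.

## 1. Introduction

Frequentist model averaging replaces the choice of one model by the choice of a weight vector. Hansen (2007) selected the weights by a Mallows criterion, Hansen and Racine (2012) used leave-one-out cross-validation, and Lu and Su (2015) carried the latter method over to quantile regression. To guard against outliers, Wang et al. (2024) worked with a generalized M (GM) loss. You, Wang and Zou (2025), henceforth YWZ, combined this loss with cross-validation to obtain RJMA.

Several authors have asked how fast the estimated weights converge. He et al. (2023) bounded their error for survival data, and Yu, Zhang and Liang (2025) studied general loss functions. Gu, Liu and Zhang (2025) treated the check loss when some candidates are correct. The closest lower bound is due to Wan, Fang and Jiang (2025). For smooth losses with a positive second derivative, they obtained an $\ell_1$ error bound that is of order $n^{-1/2}$ in fixed dimensions. For the quadratic loss they proved a minimax lower bound, which does not involve the dimensions of the candidates. Their conditions exclude both the absolute loss and Huber's loss. For such robust losses, Theorem 2 of YWZ gives the rate $(M/n)^{1/4}$.

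It is natural to suspect that this slow rate comes from the proof. In fixed dimensions each candidate is root-$n$ consistent, the candidate fits are linearly independent, and the risk is strongly convex in the weights. In this paper, we show that the exponent is nevertheless correct. The bound of YWZ can be improved to $o_p(n^{-1/4})$, but for the absolute loss no estimator guarantees any specified faster rate. The obstruction occurs at a single distribution, which can be placed arbitrarily close to a normal linear model.

The reason is as follows. Consider a design point where the candidate fits differ by a small amount $s$, and concentrate a little response mass between them. This mass pulls on the weights with a force of order $s$. Moving it by only $s^2$ relative to the fits then moves the optimal weights by order $s$, and such a displacement cannot be detected if $s^2=o(n^{-1/2})$.

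We further determine the minimax rate as a function of $n$, $M$, the candidate dimension and the modulus of continuity of the error distributions. RJMA attains it without bias correction and without knowledge of the modulus.

Some ingredients are classical. Square-root stability of minimizers is familiar in perturbation analysis (Bonnans and Shapiro, 2000). Slow rates at one fixed distribution are in the spirit of Devroye (1982). Moment-matching priors, which we use for random designs, come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Model framework and robust jackknife weights

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent, with
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^T\theta,\qquad \mathrm E\{\psi(\varepsilon_i)\mid x_i\}=0 .$$
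Here $\psi$ is a subgradient of a convex loss $\rho$. The design may be fixed or random. Candidate $m$ uses a subvector $x_{i(m)}$ of at most $k$ covariates, and $\breve x_i$ collects the covariates of all $M$ candidates. Let $h$ be a leverage weight function. We normalize so that $|\psi|\le1$ and $0\le h\le1$.

The GM-estimator $\widehat\Theta_{(m)}$ minimizes
$$\sum_{i=1}^n h(x_{i(m)})\{\rho(y_i-x_{i(m)}^T\Theta)-\rho(y_i)\},\tag{2.1}$$
and the pseudo-true parameter $\Theta^*_{(m)}$ minimizes the expectation of (2.1). The estimator $\widehat\Theta^{[-i]}_{(m)}$ is computed without observation $i$. We assume that minimizers exist, and break ties measurably using only the retained data. The RJMA weight estimator $\widehat w$ is any minimizer, over the unit simplex $\mathcal W\subset\mathbb R^M$, of
$$\mathrm{RCV}_n(w)=\sum_{i=1}^n h(\breve x_i)\,\rho\Big(y_i-\sum_{m=1}^M w_mx_{i(m)}^T\widehat\Theta^{[-i]}_{(m)}\Big).$$
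Put $F_i=(x_{i(1)}^T\Theta^*_{(1)},\dots,x_{i(M)}^T\Theta^*_{(M)})^T$. The optimal weight vector $w^0$ minimizes over $\mathcal W$ the population risk
$$L(w)=n^{-1}\sum_{i=1}^n\mathrm E\big[h(\breve x_i)\{\rho(y_i-F_i^Tw)-\rho(y_i)\}\big].$$
We also write $\xi_i(w)=\mu_i-F_i^Tw$, $\varepsilon^*_{i(m)}=y_i-x_{i(m)}^T\Theta^*_{(m)}$, $R_i(t)=\mathrm E\{\psi(\varepsilon_i+t)\mid x_i\}$, and
$$S_{(m)}=n^{-1}\sum_ih(x_{i(m)})x_{i(m)}x_{i(m)}^T,\qquad B=n^{-1}\sum_ih(\breve x_i)F_iF_i^T .$$
Norms are Euclidean, and $c,C$ are positive constants whose values may change.

With $k$ equal to the largest candidate dimension, the assumptions of YWZ require the following, almost surely for large $n$.

- (Y1) Given $x_i$, the error has no mass at points where $\rho$ is not differentiable.
- (Y2) $\max_i\mathrm E[\{\psi(y_i-F_i^Tw+t)-\psi(y_i-F_i^Tw)\}^2\mid x_i]\to0$ as $t\to0$, for $w\in\mathcal W$.
- (Y3) $R_i$ is differentiable, and $R_i'\{\xi_i(w)+u\}\ge c$ for $w\in\mathcal W$ and $u$ near zero.
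- (Y4) $\lambda_{\min}(S_{(m)})\ge c$.
- (Y5) $|\mu_i|\le C$, $\sup_x\|h(x)x\|\le C$ and $\max_m\|\Theta^*_{(m)}\|=O(k^{1/2})$.
- (Y6) $\max_{i,m}\|x_{i(m)}\|=O(k^{1/2})$ and $kM=o(n)$.
- (Y7) $\max_{i,m}\|x_{i(m)}\|=o(M^{-3/4}k^{-1/2}n^{1/4})$.
- (Y8) $\lambda_{\min}(B)>c$ and $\lambda_{\max}\{n^{-1}\sum_ih^2(\breve x_i)F_iF_i^T\}\le CM$.

We read these bounds as non-random, and the limit in (Y2) as uniform in $n$, $w$ and the covariates. For interior $w^0$, YWZ conclude that $\|\widehat w-w^0\|=O_p(M^{1/4}n^{-1/4})$.

## 3. Asymptotic theory

### 3.1 Convergence rate of the RJMA weight estimator

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. The choice $\omega\equiv1$ is allowed. Define
$$\delta=(k/n)^{1/2},\qquad r_n=\{\delta\,\omega(\delta)\}^{1/2}+M^{1/2}\delta .$$
We impose the following assumptions for all $i$ and $m$, with fixed constants $0<c_0\le1\le C_0$.

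**Assumption 1.** $R_i(t)-R_i(s)\ge c_0(t-s)$ for all $s<t$ in the interval $\{\xi_i(w)+u:w\in\mathcal W,|u|\le c_0\}$.

**Assumption 2.** $R_i\{\xi_i(w^0)+t\}-R_i\{\xi_i(w^0)-t\}\le C_0\omega(t)$ for $0<t\le c_0$.

**Assumption 3.** $\|x_{i(m)}\|^2\le C_0k$, $\lambda_{\min}(\mathrm ES_{(m)})\ge c_0$ and $\lambda_{\max}(n^{-1}\sum_i\mathrm Ex_{i(m)}x_{i(m)}^T)\le C_0$.

**Assumption 4.** $\lambda_{\min}(\mathrm EB)\ge c_0$ and $n^{-1}\sum_i\mathrm E\|F_i\|^2\le C_0M$.

**Assumption 5.** Either $k\le C_0$, or else $h>0$ and the events $\{\psi(\varepsilon^*_{i(m)}-c_0)>0\}$ and $\{\psi(\varepsilon^*_{i(m)}+c_0)<0\}$ each have conditional probability at least $c_0$ given $x_i$.

Assumptions 1, 3 and 4 are curvature and design conditions, and they make $\Theta^*_{(m)}$ and $w^0$ unique. Assumption 2 quantifies (Y2). For the absolute loss, it holds when a multiple of $\omega$ is a modulus of continuity of the conditional error distribution functions. For Huber's loss, it holds with $\omega(t)=\min(t,1)$ whatever the errors are. Assumption 5 matters only for diverging $k$, where it asks that residuals can take either sign.

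**Theorem 1.** *If Assumptions 1–5 hold and $k^2\log n=o(n)$, then $\|\widehat w-w^0\|=O_p(r_n)$, uniformly over the models satisfying these assumptions.*

*Proof.* Given in Section S1. □

Theorem 1 does not require $w^0$ to be interior. In the setting of YWZ it gives the following improvement.

**Corollary 1.** *Under (Y1)–(Y8), $k$ is bounded and $\|\widehat w-w^0\|=o_p(n^{-1/4})$. For Huber's loss, the error is $O_p\{(M/n)^{1/2}\}$.*

*Proof.* Given in Section S2. □

**Remark 1.** Conditions (Y4)–(Y6) already force $k$ to be bounded. This is why Assumption 3 omits the dimension-free bound on $\|h(x)x\|$.

### 3.2 Sharpness of the exponent 1/4

In this subsection the loss is absolute and the observations are independent and identically distributed (i.i.d.). The covariate dimension and the $M\ge2$ candidates are fixed. The function $h$ is continuous and positive, with $\sup_x\|h(x)x\|<\infty$.

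Let $A$ be the matrix whose rows are the $\Theta^*_{(m)}$ padded with zeros, so that $F_i=A\breve x_i$. For a measure $P$ on the pairs $(x,y)$, let $P^{[a]}$ be its image under $(x,y)\mapsto(x,ay)$. Let $\mathsf H$ denote the Hellinger distance. We call a law $P$ *regular* if:

- (a) $x$ is bounded, $\mathrm E\breve x\breve x^T$ is nonsingular, the conditional median is $x^T\theta$, and some covariate outside $\breve x$ has a nonzero coefficient;
- (b) the conditional densities of $y$ are continuous, uniformly bounded, and uniformly bounded away from zero on compact sets;
- (c) $\mathsf H(P^{[a]},P)=O(|a-1|)$ as $a\to1$;
- (d) $A$ has rank $M$ and $w^0$ is interior.

For example, let $y=x_1+x_2+x_3+\varepsilon$, with independent uniform covariates on $[-1,1]$ and an independent standard normal or Cauchy error. Take the candidates $\{x_1\}$ and $\{x_2\}$, and $h(x)=\min(1,2/\|x\|)$. This law is regular, with $A=I$ and $w^0=(1/2,1/2)^T$.

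**Theorem 2.** *Let $P$ be regular, let $\widetilde w_n$ be any sequence of weight estimators, and let $0<\eta_n\to0$. Every total variation neighbourhood of $P$ contains a law $Q$, not depending on $n$, that satisfies (Y1)–(Y8), has an interior optimal weight vector $w^0(Q)$, and obeys*
$$\limsup_{n\to\infty}Q^n\big\{\|\widetilde w_n-w^0(Q)\|>\eta_nn^{-1/4}\big\}=1 .$$

*Proof.* Given in Section S3. □

Hence the first rate in Corollary 1 is the best possible, for RJMA and for every other method. The cause is not weak identification. Under $Q$, the matrix $\mathrm EB$ is fixed and nonsingular, and each candidate estimator is root-$n$ consistent by Section S1.

**Remark 2.** The proof also produces, in every neighbourhood of $P$, regular laws at total variation distance $O(s^2)$ whose optimal weights differ by at least $cs$, for all small $s$. So on no such neighbourhood is $w^0$ Hölder continuous of order above $1/2$, even though $\psi$ and $h(x)x$ are bounded.

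### 3.3 Minimax optimality of the RJMA weight estimator

We now allow $M\ge2$ and $k\ge1$ to vary with $n$. Fix $c_0\le1/100$ and $C_0\ge10$, and take $h\equiv1$. Let $\mathcal P_n$ be the class of models with at most $M$ candidates, each with at most $k$ covariates, that satisfy Assumptions 1–5, have $|\mu_i|\le C_0$, and have interior $w^0$. The number of covariates outside the candidates is unrestricted. Let $\mathcal P_n^{\rm iid}$ be the subclass with i.i.d. observations. Estimators may use the list of candidates.

**Theorem 3.** *Suppose that $(k+M^2)k\log n=o(n)$. Let $\rho$ be the absolute loss and $\omega$ any modulus, or let $\rho$ be Huber's loss with tuning constant one and $\omega(t)=\min(t,1)$. There is an absolute constant $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde w}\ \sup_{\mathcal P_n}\mathrm P\big(\|\widetilde w-w^0\|\ge cr_n\big)\ge c .$$
*The same holds over $\mathcal P_n^{\rm iid}$ with $r_n/\log^3n$ in place of $r_n$.*

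*Proof.* Given in Section S4. □

Theorems 1 and 3 show that $r_n$ is the minimax rate over $\mathcal P_n$ and that RJMA attains it. Table 1 lists the main cases. In its last row, the quantity under the fourth root is the dimension of the candidates, and their number plays no role.

Table 1: Minimax rates for the optimal weights over $\mathcal P_n$

| Loss | Smoothness of the error distribution functions | Rate |
|---|---|---|
| Huber | none required | $(Mk/n)^{1/2}$ |
| Absolute | Lipschitz | $(Mk/n)^{1/2}$ |
| Absolute | $\alpha$-Hölder, $0<\alpha<1$ | $(k/n)^{(1+\alpha)/4}+(Mk/n)^{1/2}$ |
| Absolute | none required | $(k/n)^{1/4}$ |

## 4. Concluding remarks

For the absolute loss, the fourth-root rate of YWZ belongs to the estimation problem itself, and no other weight criterion can remove it. A faster rate requires quantitative continuity of the error distributions or a smoother loss. With fixed dimensions, Huber's loss always gives root-$n$ weights under our assumptions.

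Three questions remain. We have not closed the logarithmic gap for i.i.d. samples. We have not determined the minimax rate outside the growth condition of Theorem 3. Finally, differentiable error densities may allow a weaker dependence on $k$, which Assumption 2 cannot express.

## Supplementary Material

### S1. Proof of Theorem 1

We may assume $M\le n$, since otherwise $r_n\ge1$. Let $(h_i,e_i,a_i)$ be independent, with $0\le h_i\le1$, and put
$$G(u)=n^{-1}\sum_ih_i\{\rho(e_i-a_i^Tu)-\rho(e_i)\},\qquad W(r)=\sup_{\|u\|\le r}|G(u)-\mathrm EG(u)| .$$
Since $\rho$ is 1-Lipschitz, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathrm EW(r)\le4rn^{-1}\Big(\sum_i\mathrm E\|a_i\|^2\Big)^{1/2}.\tag{S1}$$

*Step 1: the candidate estimators.* Let $U_m$ be the largest distance from $\Theta^*_{(m)}$ among $\widehat\Theta_{(m)}$ and all $\widehat\Theta^{[-i]}_{(m)}$. Set $r_0=c_0(C_0k)^{-1/2}$, and take $(h_i,e_i,a_i)=(h(x_{i(m)}),\varepsilon^*_{i(m)},x_{i(m)})$.

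By Assumptions 1 and 3, $\mathrm EG$ is strongly convex on the ball of radius $r_0$, and there $\mathrm EG(u)\ge c_0^2\|u\|^2/2$. For $\|u\|\le r$, each observation contributes at most $r(C_0k)^{1/2}/n$ to $G$ in absolute value. By (S1) and the bounded differences inequality,
$$\mathrm P\{W(r)>(4C_0^{1/2}+t)r\delta\}\le\exp\{-t^2/(2C_0)\}.$$
If $r\le r_0$ and $W(r)+r(C_0k)^{1/2}/n<c_0^2r^2/2$, then $G$ and all its leave-one-out versions are positive on the sphere of radius $r$. They are convex and vanish at zero, so $U_m<r$. Therefore $\mathrm P(U_m>t\delta)\le Ce^{-ct^2}$ whenever $t\delta\le r_0$. Consequently,
$$\mathrm E\min(U_m,r_0)^4\le C\delta^4,\qquad \mathrm P(U_m>r_0)\le Ce^{-cn/k^2}=o(n^{-2}).\tag{S2}$$

*Step 2: the leave-one-out predictions.* Let $Z_{im}=x_{i(m)}^T(\widehat\Theta^{[-i]}_{(m)}-\Theta^*_{(m)})$ if $\|\widehat\Theta^{[-i]}_{(m)}-\Theta^*_{(m)}\|\le r_0$, and let $Z_{im}=0$ otherwise. Then $|Z_{im}|\le c_0$, and $Z_{im}$ is determined by $x_i$ and the other observations. We claim that
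$$n^{-1}\sum_i\mathrm EZ_{im}^2\le C\delta^2.\tag{S3}$$
For $k\le C_0$ this follows from (S2).

Otherwise, put $V_{im}=x_{i(m)}^T(\widehat\Theta_{(m)}-\Theta^*_{(m)})$. Including observation $i$ in the fit cannot increase its own loss. So, when $Z_{im}\ne0$,
$$0\ge\rho(\varepsilon^*_{i(m)}-V_{im})-\rho(\varepsilon^*_{i(m)}-Z_{im})\ge\psi(\varepsilon^*_{i(m)}-Z_{im})(Z_{im}-V_{im}).$$
If $Z_{im}>0$ and $\psi(\varepsilon^*_{i(m)}-c_0)>0$, this forces $V_{im}\ge Z_{im}$. The case $Z_{im}<0$ is symmetric. Conditioning on $x_i$ and the other observations, Assumption 5 yields $c_0\mathrm EZ_{im}^2\le\mathrm E\min(V_{im}^2,1)$.

Let $\lambda_m$ be the largest eigenvalue of $n^{-1}\sum_ix_{i(m)}x_{i(m)}^T$. The expected squared Frobenius distance of this matrix from its mean is at most $C_0^2k^2/n$, so $\mathrm E\lambda_m^2\le C$. Moreover,
$$n^{-1}\sum_i\min(V_{im}^2,1)\le\lambda_m\min(U_m,r_0)^2+\mathrm I\{U_m>r_0\}.$$
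The Cauchy–Schwarz inequality and (S2) now give (S3).

*Step 3: the weights.* Put $Z_i=(Z_{i1},\dots,Z_{iM})^T$, $z_i=Z_i^Tw^0$, $f_i=F_i^Tw^0$ and $\ell_i(t)=h(\breve x_i)\rho(y_i-t)$. Define
$$\Gamma_i=\ell_i(f_i+z_i)+\ell_i(f_i-z_i)-2\ell_i(f_i)\ge0 .$$
Given $x_i$ and the other observations, the mean of $\Gamma_i$ is at most
$$\int_0^{|z_i|}\big[R_i\{\xi_i(w^0)+t\}-R_i\{\xi_i(w^0)-t\}\big]dt\le C_0|z_i|(1+|z_i|/\delta)\,\omega(\delta),$$
by Assumption 2 and the concavity of $\omega$. Jensen's inequality and (S3) give $n^{-1}\sum_i\mathrm Ez_i^2\le C\delta^2$. Hence
$$n^{-1}\sum_i\mathrm E\Gamma_i\le C\delta\omega(\delta),\qquad n^{-1}\sum_i\mathrm E\|Z_i\|\le CM^{1/2}\delta.\tag{S4}$$

Convexity gives $\ell_i(f_i+z_i+2t)+\ell_i(f_i-z_i)\ge2\ell_i(f_i+t)$, which is the same as
$$\ell_i(f_i+z_i+2t)-\ell_i(f_i+z_i)\ge2\{\ell_i(f_i+t)-\ell_i(f_i)\}-\Gamma_i.\tag{S5}$$
Now define $G$ and $W$ with $(h_i,e_i,a_i)=(h(\breve x_i),y_i-f_i,F_i)$. By Assumptions 1 and 4, $\mathrm EG(u)\ge c_0^2\|u\|^2/2$ whenever $w^0+u\in\mathcal W$.

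Suppose that $\max_mU_m\le r_0$ and $\|\widehat w-w^0\|>2r$. The segment from $w^0$ to $\widehat w$ contains a point $w^0+2u$ with $\|u\|=r$, and convexity gives $\mathrm{RCV}_n(w^0+2u)\le\mathrm{RCV}_n(w^0)$. The Lipschitz property and (S5) with $t=F_i^Tu$ imply
$$0\ge2G(u)-n^{-1}\sum_i(\Gamma_i+2r\|Z_i\|)\ge c_0^2r^2-2W(r)-n^{-1}\sum_i(\Gamma_i+2r\|Z_i\|).$$
By Markov's inequality, (S1), (S2) and (S4),
$$\mathrm P(\|\widehat w-w^0\|>2r)\le C\{\delta\omega(\delta)r^{-2}+M^{1/2}\delta r^{-1}\}+o(1).$$
Taking $r$ to be a large multiple of $r_n$ completes the proof. □

### S2. Proof of Corollary 1

For the largest candidate, (Y4)–(Y6) give
$$ck\le\operatorname{tr}S_{(m)}=n^{-1}\sum_i\|h(x_{i(m)})x_{i(m)}\|\,\|x_{i(m)}\|\le C\max_i\|x_{i(m)}\|=O(k^{1/2}).$$
Thus $k=O(1)$. The same display and (Y7) give $M^3=o(n)$.

The matrices $S_{(m)}$ and $B$ are positive semidefinite and satisfy their eigenvalue bounds with probability tending to one. Their expectations therefore satisfy the bounds with $c/2$. Assumptions 1 and 3–5 follow.

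By (Y2) and the Cauchy–Schwarz inequality, the left side of Assumption 2 is at most a bounded non-random function that tends to zero with $t$. Passing to a concave majorant gives Assumption 2 with $\omega(0+)=0$. Hence $r_n=o(n^{-1/4})+o(n^{-1/3})$. For Huber's loss, take $\omega(t)=\min(t,1)$. □

### S3. Proof of Theorem 2

Write $\Delta_x$ for the point mass at $x$, and $A^+=A^T(AA^T)^{-1}$.

**Lemma 1.** *Let $P$ be regular and let $\epsilon>0$ be small enough. For all small $s>0$, there are regular laws $P_\lambda$, $0\le\lambda\le1/2$, within total variation distance $2\epsilon$ of $P$, such that*
$$\mathsf H(P_\lambda,P_0)\le Cs^2,\qquad\|w^0(P_\lambda)-w^0(P_{\lambda'})\|\ge cs|\lambda-\lambda'| .$$
*The constants may depend on $P$ and $\epsilon$, but not on $s$.*

*Proof.* We first find a design point where the candidate fits nearly agree. Choose $\mu_*\in[-1,0]$ that is not an atom of $x^T\theta$. Let $N_*$ be the normal law with unit variance for which $(1-\epsilon)N_*(-\infty,\mu_*]=1/2$.

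For a value $z$ of $\breve x$, complete $z$ to a covariate vector $x(z)$ with $x(z)^T\theta=\mu_*$. To do so, use the covariate singled out in (a) and set any others to zero. Put
$$\Lambda_z=(1-\epsilon)P+\epsilon(1-\epsilon)\Delta_{x(z)}\otimes N_*,$$
a measure of mass $1-\epsilon^2$. Let $\tau=(1,-1,\dots,-1)^T\in\mathbb R^M$. Let $A(z)$ be the matrix whose $m$th row is the zero-padded minimizer of
$$\int h(x_{(m)})\{|y-x_{(m)}^T\Theta|-|y|\}\,d\Lambda_z+\epsilon^2\tau_mh(z_{(m)})z_{(m)}^T\Theta.\tag{S6}$$

Let $z$ range over the closed unit ball centred at $A^+\mathbf1$. The objective under $P$ is strongly convex on compact sets. Expression (S6) is $1-\epsilon$ times that objective, plus a convex $O(\epsilon)$-Lipschitz function that varies continuously with $z$. So, for small $\epsilon$, $A(z)$ is well defined and continuous, and it tends to $A$ uniformly as $\epsilon\to0$. For small $\epsilon$ and $s$, the map $z\mapsto A(z)^+(\mathbf1+s\tau)$ sends the ball into itself. Brouwer's theorem provides a point $z$, fixed from now on, with
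$$A(z)z=\mathbf1+s\tau.\tag{S7}$$

Next, define
$$\Phi(w)=\int h(\breve x)\{|y-w^TA(z)\breve x|-|y|\}\,d\Lambda_z,$$
and let $w(\lambda)$ minimize $\Phi(w)+\epsilon^2h(z)\lambda s\tau^Tw$ over $\mathcal W$. By (a), (b) and (d), the Hessian of $\Phi$ lies between $cI$ and $CI$ on $\mathcal W$. For small $\epsilon$, the point $w(\lambda)$ is close to $w^0(P)$. It is therefore interior, and $|\tau^Tw(\lambda)|\le1-c$.

Let $\Pi$ be the projection onto the vectors with zero sum. Then $\Pi\nabla\Phi\{w(\lambda)\}=-\epsilon^2h(z)\lambda s\Pi\tau$ and $\Pi\tau\ne0$, so
$$cs|\lambda-\lambda'|\le\|w(\lambda)-w(\lambda')\|\le Cs.\tag{S8}$$
The combined fits at $z$, namely $t_\lambda=1+s\tau^Tw(\lambda)$, thus satisfy $|t_\lambda-t_0|\le Cs^2$.

We now add the concentrated mass. Let $K$ be the law under which $x=x(z)$ and $y$ has density $s^{-2}\cos^2\{\pi(y-t_0)/(2s^2)\}$ on $|y-t_0|\le s^2$. Let $y_\lambda$ be the $(1+\lambda)/2$ quantile of this density, and put $a_\lambda=y_\lambda/t_\lambda$. Then $a_0=1$ and $|a_\lambda-1|\le Cs^2$.

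Under $K^{[1/a_\lambda]}$, the response lies within $O(s^2)$ of $t_0$, hence inside $(1-s,1+s)$. The derivative of $t\mapsto\mathrm E|y-t|$ under this law is therefore $\tau_m$ at $1+s\tau_m$, and it is $\lambda$ at $t_\lambda$. By (S7), the first-order conditions for the law $\Lambda_z+\epsilon^2K^{[1/a_\lambda]}$ hold at $A(z)$ and $w(\lambda)$. By convexity, these are its pseudo-true parameters and optimal weights.

Rescaling $y$ rescales the pseudo-true parameters and leaves the optimal weights unchanged. Hence
$$P_\lambda=\Lambda_z^{[a_\lambda]}+\epsilon^2K\tag{S9}$$
has optimal weights $w(\lambda)$, and (S8) gives the stated separation. The component $K$ is common to all $\lambda$. Thus (c), applied to $P$ and to the normal component, gives $\mathsf H(P_\lambda,P_0)\le\mathsf H(\Lambda_z^{[a_\lambda]},\Lambda_z)\le Cs^2$. The total variation distance from $P$ is at most $\epsilon+Cs^2$.

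It remains to check regularity. The conditional median under $P_\lambda$ is $a_\lambda x^T\theta$, including at $x(z)$, by the choice of $N_*$. Conditions (a), (b) and (d) then follow from the construction. Each component of (S9) satisfies (c), and (c) is preserved by finite mixtures. □

To prove the theorem, apply Lemma 1 with $s=\eta_n^{1/2}n^{-1/4}$ and $\lambda=j/(2l)$, $j=1,\dots,l$, for a fixed integer $l$. For large $n$, the $l$ closed balls of radius $2\eta_nn^{-1/4}$ about the points $w^0(P_\lambda)$ are disjoint. One of them contains $\widetilde w_n$ with $P_0^n$-probability at most $1/l$. The total variation distance between $P_\lambda^n$ and $P_0^n$ is at most $Cn^{1/2}s^2=C\eta_n$. So for every large $n$, some $\lambda$ satisfies
$$P_\lambda^n\{\|\widetilde w_n-w^0(P_\lambda)\|\le2\eta_nn^{-1/4}\}\le2/l.\tag{S10}$$

We iterate this step. Fix a compact set $\mathcal X$ containing the support of $x$ under $P$. Let it also contain all points $x(z)$ with $\|z\|\le\|A^+\mathbf1\|+2$, for $\mu_*\in[-1,0]$ and $\theta$ rescaled by any factor in $[1/2,2]$. We consider only laws whose covariates lie in $\mathcal X$. On these laws the objectives are convex, and they converge locally uniformly when the law converges in total variation. Hence $A$ and $w^0$ are continuous at each regular law, where the minimizers are unique.

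Let $\mathcal B_0$ be a closed total variation ball about $Q_0=P$, inside the given neighbourhood. Take it so small that throughout it $A$ has rank $M$, $A^+\mathbf1$ moves by at most one, and $w^0$ is interior.

At stage $l\ge1$, apply the above argument to $Q_{l-1}$ with a small $\epsilon_l\le4^{-l}$ and a large $n_l>n_{l-1}$. This gives a regular law $Q_l$ in the interior of $\mathcal B_{l-1}$ that satisfies (S10) at $n_l$, with scale factor within $4^{-l}$ of one. Products of these factors lie in $[1/2,2]$, so the covariates stay in $\mathcal X$. Choose a closed ball $\mathcal B_l\subset\mathcal B_{l-1}$ about $Q_l$, of positive radius at most $1/(ln_l)$, on which $w^0$ is within $\eta_{n_l}n_l^{-1/4}$ of $w^0(Q_l)$.

The laws $Q_l$ converge to a law $Q$ that lies in every $\mathcal B_l$. By (S10),
$$Q^{n_l}\{\|\widetilde w_{n_l}-w^0(Q)\|\le\eta_{n_l}n_l^{-1/4}\}\le3/l .$$

Finally, we verify (Y1)–(Y8). By (S9), $Q$ is a mixture of a rescaled $P$, with positive weight, and of laws sitting at distinct new design points. Its conditional median is a multiple of $x^T\theta$. At the $l$th new point, the conditional law gives weight $1-\epsilon_l$ to a normal law with bounded mean and standard deviation in $[1/2,2]$. It gives weight $\epsilon_l$ to a continuous, compactly supported density.

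The conditional densities are therefore continuous and uniformly positive on compact sets, which gives (Y1) and (Y3). Since $\epsilon_l\to0$, the conditional distribution functions are uniformly equicontinuous, which gives (Y2). The covariates are bounded, $\mathrm E\breve x\breve x^T$ is nonsingular, and $A$ has rank $M$. Together with the strong law of large numbers, these facts give (Y4)–(Y8). □

### S4. Proof of Theorem 3

We treat a fixed design, with $v=\delta$, and an i.i.d. design, with $v=\delta/\log^3n$. By concavity of $\omega$, it suffices in each case to prove a lower bound of order $\{v\omega(v)\}^{1/2}+M^{1/2}v$. All constants in this section are absolute.

#### S4.1 A common design

Say that a response has *curve* $g$ if $-\mathrm E\psi(y-t)=g(t)/100$ for $|t|\le6$.

For the absolute loss, any continuous increasing $g$ with $|g|\le50$ on $[-6,6]$ can be realized. Take the distribution function $1/2+g/200$ there, and spread the remaining masses uniformly on $[-7,-6]$ and $[6,7]$.

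For Huber's loss, write $\psi_1(t)=\max\{-1,\min(t,1)\}$. We need only the curves $t+\sum_{a\in\mathcal A}\psi_1(t-a)-b$, with $\mathcal A\subset\{0,\pm7/4\}$ and $|b|\le4$. Take density $1/200$ on $[-7,7]$ and mass $1/100$ at each point of $\mathcal A$. Put the rest at $\pm7$, with the mass at $7$ exceeding that at $-7$ by $b/100$.

In both cases, each outer component has mass at least $1/4$. Replacing $g$ by $g-\sigma$ transfers mass $\sigma/200$ from the left outer component to the right one. The law is thus affine in $\sigma$.

Let $N$ be the largest power of two with $3kN\le n$, so that $3\delta^2\le1/N<6\delta^2$. There are $k$ cells, and each contains three groups of $N$ design points. Each point has a *type* $a=(a_m)$. At a point of cell $j$, the vector $x_{(m)}$ has $j$th coordinate $k^{1/2}a_m$ and all other coordinates zero. The $l$th point of group 1 in cell $j$ has curve $g_1-\sigma_{jl}$, where $|\sigma_{jl}|\le1$ is unknown. Groups 2 and 3 have curves $g_2$ and $g_3$.

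In the fixed design, each point is observed once, and leftover observations have type zero and curve $g(t)=t$. In the i.i.d. design, points are drawn uniformly. Indicators of the points serve as further covariates, so that $\mu_i$, the zero of the curve, is linear in $x_i$.

Write $\beta_{mj}=k^{1/2}(\Theta^*_{(m)})_j$. Candidate $m$ then has fit $a_m\beta_{mj}$, and $\beta_{mj}$ solves $\sum a_mg(a_m\beta_{mj})=0$, where the sum runs over the points of cell $j$. A positive multiple $\Phi$ of $L$ has
$$\partial_m\Phi(w)=(kN)^{-1}\sum a_m\beta_{mj}\,g\Big(\sum_{m'}w_{m'}a_{m'}\beta_{m'j}\Big),\tag{S11}$$
where the sum runs over all cells and their points.

For $J\le M/2$, let $H$ consist of the first $J$ columns of the Sylvester–Hadamard matrix of order $N$. Its columns are orthogonal sign vectors, and the first is $\mathbf1$. Define
$$\zeta_{mj}=N^{-1}\sum_lH_{lm}\sigma_{jl},\qquad m\le J,\ j\le k .$$
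Let $\langle\cdot\rangle$ denote the average over these $Jk$ entries, and put $b=\max|\zeta_{mj}|$.

#### S4.2 Two priors

**Lemma 2.** *For each design there are priors $\pi_0,\pi_1$ on $\sigma$ with the following properties.*

1. *The total variation distance between the two marginal laws of the data tends to zero.*
2. *Under both priors, $b=O_p(\delta\log^{1/2}n)$.*
3. *Under $\pi_0$, $\mathrm E\langle|\zeta|\rangle=o(v)$.*
4. *Under $\pi_1$, for large $n$, $\zeta$ and $-\zeta$ have the same law, $\mathrm E|\zeta_{mj}|\le3v$ and $\mathrm P(\zeta_{mj}\ge v)\ge2/27$.*

*Proof.* For the fixed design, let $\sigma=0$ under $\pi_0$, and let the $\sigma_{jl}$ be independent fair signs under $\pi_1$. Since each response law is affine in $\sigma_{jl}$, the marginal laws coincide. Property 2 follows from Hoeffding's inequality. Under $\pi_1$, we have $\mathrm E\zeta_{mj}^2=1/N$ and $\mathrm E\zeta_{mj}^4\le3/N^2$. The Paley–Zygmund inequality gives $\mathrm P(|\zeta_{mj}|\ge\delta)\ge4/27$, and property 4 follows.

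For the i.i.d. design, put $D=\lceil\log n\rceil$. Two applications of Bernstein's polynomial inequality show that any polynomial $p$ of degree at most $D$ satisfies $|p''|\le CD^2\delta^{-2}\max_{[-\delta,\delta]}|p|$ on $[-\delta/2,\delta/2]$. On these polynomials, the functional
$$p\mapsto\{p(v)+p(-v)\}/2-p(0)$$
therefore has norm $O(\log^{-4}n)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-\delta,\delta]$ with total variation $O(\log^{-4}n)$. The measures $\nu_\pm$ have equal mass and may be taken symmetric.

Normalize $\Delta_0+\nu_+$ and $(\Delta_v+\Delta_{-v})/2+\nu_-$ to probability laws $\nu_0$ and $\nu_1$. Their first $D$ moments agree. Under $\pi_i$, draw the $\zeta_{mj}$ independently from $\nu_i$, and set $\sigma_{jl}=\sum_mH_{lm}\zeta_{mj}$. Then $|\sigma_{jl}|\le J\delta\le1$. Properties 2–4 hold because $\delta\log^{-4}n=o(v)$.

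For property 1, change the prior of one entry $\zeta_{mj}$ at a time, holding the others fixed. Relative to the law with that entry equal to zero, one observation has density $1+\zeta_{mj}\phi$. Here $\mathrm E\phi=0$, $|\phi|\le1$, and $\phi$ vanishes outside cell $j$, so $\mathrm E\phi^2\le1/k$. Expand the $n$-fold products into orthogonal terms. The squared $L_2$ distance between the two mixture densities is at most
$$\sum_{l>D}\binom nlk^{-l}(2\delta^l)^2\le4\sum_{l>D}1/l!\le4/D! .$$
Summing over the $Jk\le n$ entries bounds the total variation distance by $n(D!)^{-1/2}\to0$. □

Property 4 and Markov's inequality show that, with $\pi_1$-probability at least $1/54$,
$$\langle\mathrm I\{\zeta\ge v\}\rangle\ge1/27\quad\text{and}\quad\langle|\zeta|\rangle\le162v.\tag{S12}$$

We use the priors as follows. Suppose that under both priors the model belongs to the class with probability tending to one. Suppose also that a 1-Lipschitz function $T$ and a number $\varrho$ satisfy
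$$\pi_0\{|T(w^0)|\le\varrho\}\to1,\qquad\pi_1\{|T(w^0)|\ge3\varrho\}\ge c.\tag{S13}$$
Let $p_*$ be the supremum of $\mathrm P(\|\widetilde w-w^0\|\ge\varrho)$ over the class. The event $|T(\widetilde w)|\ge2\varrho$ has probability at most $p_*+o(1)$ under the first marginal law, and at least $c(1-p_*)-o(1)$ under the second. By property 1, $p_*\ge c/2-o(1)$. It remains to establish (S13) for each term of the rate.

#### S4.3 The term $M^{1/2}v$

This construction applies to both losses. Discarding one candidate if necessary, let $M=2J$. The $l$th points of the three groups have types $(H_{l\cdot},0)$, $(0,H_{l\cdot})$ and $\mathbf1$, respectively. Take
$$g_1(t)=g_2(t)=t+\psi_1(t)+\psi_1(t-7/4)+\psi_1(t+7/4),\qquad g_3(t)=t-13/4 .$$
The curve $g_1$ is odd, and it equals $2t$ for $|t|\le3/4$. The sum $g_1+g_3$ equals $4(t-1)$ on $[3/4,1]$ and $3(t-1)$ on $[1,11/4]$.

Set $\zeta_{mj}=0$ for $m>J$. The candidate equations are $(g_1+g_3)(\beta_{mj})=\zeta_{mj}$, so
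$$\beta_{mj}=1+d_{mj},\qquad d_{mj}=(7\zeta_{mj}+|\zeta_{mj}|)/24 .$$
Let $\Phi_0$ be the convex quadratic obtained from $\Phi$ by replacing $g_1$ and $g_2$ with $2t$, keeping $\beta$ fixed. By (S11) and orthogonality, uniformly on $\mathcal W$,
$$\begin{aligned}\partial_m\Phi_0(w)&=k^{-1}\sum_j\beta_{mj}\Big(2w_m\beta_{mj}-\zeta_{mj}+\sum_{m'}w_{m'}\beta_{m'j}-\tfrac{13}4\Big)\\&=2w_m-k^{-1}\sum_j\{(\tfrac94-4w_m)d_{mj}+\zeta_{mj}\}+\chi(w)+O(b^2),\end{aligned}$$
where $\chi(w)$ does not depend on $m$.

At the minimizer $w$ of $\Phi_0$ over $\mathcal W$, every positive coordinate has the smallest partial derivative. Hence $\max_mw_m-\min_mw_m=O(b)$, and so $w_m=1/M+O(b)$. The growth condition gives $Mb=o_p(1)$. Thus, with probability tending to one, $w$ is interior and all combined fits in groups 1 and 2 lie in $(-3/4,3/4)$. On this event $\nabla\Phi(w)=\nabla\Phi_0(w)$, so $w=w^0$, and all the partial derivatives are equal.

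Put $\gamma=9/4-4/M\ge1/4$ and $T(w)=M^{-1/2}\sum_{m\le J}(w_m-w_{m+J})$. We obtain
$$T(w^0)=\tfrac14M^{1/2}\Big\{\Big(1+\frac{7\gamma}{24}\Big)\langle\zeta\rangle+\frac\gamma{24}\langle|\zeta|\rangle+O(b^2)\Big\}.$$
Here $b^2=o_p(v)$, because $\delta\le n^{-1/4}$. Under $\pi_0$, it follows that $T(w^0)=o_p(M^{1/2}v)$. Under $\pi_1$, symmetry and (S12) show that $\langle|\zeta|\rangle\ge v/27$ and $\langle\zeta\rangle\ge0$ hold together with probability at least $1/108$. This proves (S13) with $\varrho=cM^{1/2}v$.

#### S4.4 The term $\{v\omega(v)\}^{1/2}$

Let $K_0\ge100$ be a large absolute constant. If $\omega(v)<K_0v$, as always happens for Huber's loss, Section S4.3 already suffices. Otherwise the loss is absolute, and we put
$$\kappa=\omega(v),\qquad s=(v/\kappa)^{1/2},\qquad r=s\kappa=v/s=\{v\omega(v)\}^{1/2}.$$
Then $v\le s\le1/10$ and $v\le rK_0^{-1/2}$.

Use two candidates, with $J=1$. The three groups have types $(1,0)$, $(0,1)$ and $(1+s,1-s)$. With $\varphi(t)=\min(t_+/v,1)$ and $q=1+4s+2(1+s)\kappa$, take
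$$g_1(t)=t-1-(1+s)(s+\kappa),\quad g_2(t)=q(t-1)+s(1-s),\quad g_3(t)=t-1+\kappa\varphi(t-1).$$
The choice of $q$ makes $g_1(1/2)=g_2(1/2)$.

The equation for the second candidate gives $\beta_{2j}=1$. The equation for the first is
$$g_1(\beta_{1j})+(1+s)g_3\{(1+s)\beta_{1j}\}=\zeta_{1j}.$$
Its left side vanishes at one. Its slope is at least two everywhere, and at most three to the right of one. Hence $d_j=\beta_{1j}-1$ satisfies $|d_j|\le|\zeta_{1j}|/2$, and $d_j\ge\zeta_{1j}/3$ when $\zeta_{1j}\ge0$.

Write $w=(1/2+u,1/2-u)^T$, regard $\Phi$ as a function of $u$, and let $T(w)=u$. The combined fit in group 3 is $1+e_j(u)$, where
$$e_j(u)=2su+(1/2+u)(1+s)d_j .$$
By (S11),
$$\begin{aligned}\Phi'(u)&=\big\langle\beta_{1j}[g_1\{(\tfrac12+u)\beta_{1j}\}-\zeta_{1j}]-g_2(\tfrac12-u)+\{2s+(1+s)d_j\}g_3\{1+e_j(u)\}\big\rangle\\&=2r\langle\varphi\{e_j(u)\}\rangle+O(|u|+\langle|\zeta|\rangle).\end{aligned}\tag{S14}$$
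The function $\Phi'$ increases with slope at least one. Therefore
$$|T(w^0)|\le|\Phi'(0)|\le Cr\langle|\zeta|\rangle/v .$$
This is $o_p(r)$ under $\pi_0$. It is $o_p(1)$ under both priors, so $w^0$ is interior with probability tending to one.

Now take $u=-\eta r$ with $0<\eta\le1/48$. If $\zeta_{1j}\ge v$, then $e_j(u)\ge v/12-2\eta v\ge v/24$. On the event (S12), equation (S14) gives
$$\Phi'(-\eta r)\ge r/324-C(\eta+162K_0^{-1/2})r>0,$$
provided $\eta$ is small and $K_0$ is large. Then $T(w^0)<-\eta r$, which proves (S13) with $\varrho=\eta r/3$.

#### S4.5 Verification of the assumptions

In both constructions, all candidate fits are at most two in absolute value. All curves have slope at least one, are bounded by 50 on $[-6,6]$, and vanish at a point of that interval. This gives Assumption 1 and $|\mu_i|\le C_0$.

Apart from the term $\kappa\varphi$, the curves are 4-Lipschitz. Concavity gives $t\le\omega(t)$ for $t\le1$, and $\kappa\min(t/v,1)\le\omega(t)$. Assumption 2 follows.

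We have $\|x_{i(m)}\|^2\le1.21k$, and the matrices in Assumption 3 are diagonal with entries in $[1/4,1]$. Groups 1 and 2 alone give $\lambda_{\min}(\mathrm EB)\ge1/24$, and $\|F_i\|^2\le4M$. These facts give Assumptions 3 and 4. The outer components of the response laws give Assumption 5.

The models therefore belong to the class whenever $w^0$ is interior. For each $n$, we use the construction that gives the larger bound. This proves Theorem 3. □
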